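# Complexity of Metareasoning with a Large Deliberation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a limited number of deliberation steps has to decide how to spend them. Conitzer and Sandholm showed that doing so optimally is PSPACE-hard when the goal is to disambiguate the state of the world. We ask how much of this difficulty remains when the steps are noisy, the budget is very large, and an approximately optimal policy is acceptable. Performance is then measured by the exponential rate at which the probability of a wrong decision decays. We show that the boundary of tractability lies at exactly one half of the optimal rate. A myopic polynomial-time rule always attains one half, whereas approximating the optimal rate within any constant factor between 1 and 2 is PSPACE-complete. When the agent must identify the state completely, the problem remains PSPACE-complete with factor 1.01. Hence the optimal error exponent of adaptive multihypothesis testing has no single-letter formula, unless PSPACE equals the polynomial hierarchy.

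## 1 Introduction

Decision-theoretic metareasoning selects deliberation actions according to their effect on the agent's eventual decision [15, 20]. It is only useful if the selection is itself affordable. Conitzer and Sandholm [10] proved hardness for three basic selection problems. Their main result is that choosing a limited number of queries to disambiguate the state is PSPACE-hard. They asked for fast, approximately optimal algorithms, and for a comparison between limited and costly deliberation.

Their reduction depends on queries being scarce: its difficulty disappears once the agent can afford all of them. Related hardness results for planning (e.g., [7]) have an evolving environment that can dictate the order of moves. Neither covers an agent that can run a fixed set of noisy procedures many times, in any order.

One might expect that setting to be easy. Suppose that the agent must identify the state, each query has a small *price*, and the agent may stop at will. Then Chernoff's approach is optimal to first order and needs only one linear program per state [8, 18]. Less is known under a *budget*. Hayashi [16] solved the case of two states. For more states, Nitinawarat, Atia and Veeravalli [18] found the best error exponent of nonadaptive policies and showed that adaptivity can improve it. Their upper and lower bounds on the adaptive exponent do not meet in general.

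We give the following results on this exponent.

- It can be approximated in polynomial space (Section 2).
- A myopic rule attains at least half of it, and a simple formula determines it within a factor of 2 (Section 3).
- Approximating it within any smaller constant factor is PSPACE-hard. Under standard assumptions, no efficient controller and no simple formula improves on the factor 2 (Section 4). This is our main result.
- For complete identification of the state, the setting of [8, 18], hardness holds with factor 1.01 (Section 5).

Thus a myopic agent that deliberates twice as fast matches, to first order, an agent with unlimited metareasoning power. In general, no smaller speedup suffices for any efficient agent.

## 2 Disambiguating state with a large budget

In this section we define the problem and place it in PSPACE.

### 2.1 Motivating example

A spacecraft knows that exactly one of three components is faulty, and has time for $N$ diagnostic runs. Each run examines one component and gives the wrong verdict with probability $1/9$. If the runs are divided evenly, the final diagnosis is wrong with probability about $2^{-0.447N}$. Choosing them adaptively achieves about $(2/3)^N\approx 2^{-0.585N}$, an exponent familiar from coding with feedback [4]. So metareasoning matters even for very large $N$: the even division needs about 31% more time for the same reliability.

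### 2.2 Definitions

We allow general answer distributions and decisions under residual uncertainty. Both extensions are suggested in [10]. All logarithms have base 2.

**Definition 1 (NOISY-DISAMBIGUATION)** *An instance consists of*

- *a set $\Theta$ of $r$ states, with a uniform prior;*
- *a set $Q$ of $m$ queries and a set $Y$ of answers;*
- *positive rational probabilities $P(y\mid q,\theta)$ of answer $y$ to query $q$ in state $\theta$;*
- *a list of yes/no decisions. For each decision, each state requires yes, requires no, or is indifferent.*

*The agent asks $N$ queries adaptively, with repetition allowed. Answers are drawn independently given the state. The agent then makes all the decisions, and errs if it violates a requirement of the true state.*

Two states form a *conflict* if they have opposite requirements for some decision. We assume that there is at least one conflict. In the special case of *identification*, the decisions spell out the name of the state, so every pair is a conflict.

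Let $\mathrm{err}_N$ be the least achievable error probability. The *error exponent* is
$$E=\lim_{N\to\infty}-\tfrac1N\log \mathrm{err}_N .$$
We show below that the limit exists. It is the same for every positive prior.

**Definition 2 ($\alpha$-EXPONENT)** *We are given an instance and a rational $G>0$, with the promise that $E\ge G$ or $E<G/\alpha$. We are asked which holds.*

It suffices to consider deterministic policies. For a history $h$, let $P_\theta(h)$ be its likelihood in state $\theta$, and define its *ambiguity*
$$\mathrm{amb}(h)=\max_{\text{conflicts }\{\theta,\theta'\}}\min\{P_\theta(h),P_{\theta'}(h)\}.$$
With optimal final decisions, the error probability of a policy satisfies
$$\frac1r\sum_h \mathrm{amb}(h)\ \le\ \mathrm{err}\ \le\ \sum_h \mathrm{amb}(h), \tag{1}$$
where $h$ ranges over the policy's complete histories. The first inequality holds because any decisions are wrong for some member of each conflict. For the second, settle each decision as required by the likeliest state that is not indifferent to it. A state whose requirement is violated then conflicts with a state that is at least as likely, so its likelihood is at most $\mathrm{amb}(h)$.

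### 2.3 Results

The next proof replaces a long deliberation by a short game over batches. Komiyama, Tsuchiya and Honda [17] use a similar idea for best-arm identification.

**Theorem 1** *The limit $E$ exists, and $\alpha$-EXPONENT is in PSPACE for every $\alpha>1$.*

**Proof**: Consider a game with $R$ rounds that starts from $x=0\in\mathbb R^\Theta$. In each round the agent picks $q$ and nature picks a distribution $\nu$ on $Y$. Each $x_\theta$ then increases by $\mathrm{KL}(\nu\,\|\,P(\cdot\mid q,\theta))$. The agent receives the minimum of $\max\{x_\theta,x_{\theta'}\}$ over conflicts. Let $v_R$ be the value of this game. Since all probabilities are positive, $v_R=O(R)$.

Consider policies that use $R$ batches, each repeating one query $n$ times. The empirical distributions of the batches are sufficient statistics, so an optimal such policy depends only on them. There are at most $(n+1)^{R|Y|}$ sequences of empirical distributions. By the method of types [11], a sequence leading to $x$ has probability between $(n+1)^{-R|Y|}2^{-nx_\theta}$ and $2^{-nx_\theta}$ in state $\theta$. Empirical distributions become dense as $n$ grows, and KL is uniformly continuous in $\nu$. By (1), the best batch policy therefore has error $2^{-nv_R+o(n)}$.

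A batch policy with $n=\lfloor N/R\rfloor$ fits within budget $N$. Conversely, for $R>m$, batches of size $n=\lceil N/(R-m)\rceil$ can simulate any $N$-query policy. We buy a new batch of $q$ whenever no unused answer to $q$ remains, which takes at most $N/n+m\le R$ batches. So all limit points of $-\frac1N\log\mathrm{err}_N$ lie in
$$[\,v_R/R,\ v_R/(R-m)\,].$$
Letting $R$ grow shows that the limit exists.

Finally, choose $R=O(m)$ with $R/(R-m)\le\sqrt\alpha$. Polynomially many bits of $v_R$ then decide the problem. We obtain them by restricting $\nu$ to polynomially many bits and searching the game tree depth first. ∎

## 3 Choosing queries myopically

In this section we show that looking one step ahead is enough to attain half of the optimal exponent.

### 3.1 Definitions

Let $\mathcal L$ be the convex hull of the vectors in $\mathbb R^\Theta$ that put weight $1/2$ on each member of one conflict. Define
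$$F=\min_{\lambda\in\mathcal L}\ \max_{q\in Q}\ -\log\sum_{y\in Y}\prod_{\theta\in\Theta} P(y\mid q,\theta)^{\lambda_\theta}.$$
In the example of Section 2.1, the uniform $\lambda$ is a minimizer and $F=\log(3/2)$. Let $L\ge1$ be an upper bound on all the numbers $-\log P(y\mid q,\theta)$.

**Definition 3 (Myopic rule)** *Let $\eta=(4/L)\sqrt{(\log r)/N}$ and*
$$\Psi(h)=\Big(\sum_{\text{conflicts }\{\theta,\theta'\}}\big(P_\theta(h)P_{\theta'}(h)\big)^{\eta/2}\Big)^{1/\eta}.$$
*After history $h$, ask a query $q$ that minimizes $\sum_y\Psi(h,q,y)$.*

The rule combines the classical Bhattacharyya bound with an exponential-weights form of Blackwell's approachability strategy [5]. It can be run in polynomial time: computing each sum with relative error $O(1/N)$ changes the bound below by only a constant factor.

### 3.2 Results

**Theorem 2** *The myopic rule errs with probability at most $2^{-NF+L\sqrt{N\log r}}$. Every policy errs with probability at least $r^{-2}2^{-2NF}$. Hence $F\le E\le 2F$.*

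**Proof**: Given $h$, draw a conflict $\{\theta,\theta'\}$ with probability proportional to $(P_\theta(h)P_{\theta'}(h))^{\eta/2}$. Let $\lambda\in\mathcal L$ be the corresponding average vector. Set
$$Z=\tfrac12\log\big(P(y\mid q,\theta)P(y\mid q,\theta')\big)\in[-L,0].$$
By Hoeffding's lemma,
$$\frac{\Psi(h,q,y)}{\Psi(h)}=\big(\mathbb E\,2^{\eta Z}\big)^{1/\eta}\le 2^{\mathbb EZ+\eta L^2/8}=2^{\eta L^2/8}\prod_\theta P(y\mid q,\theta)^{\lambda_\theta}.$$
Thus the chosen query satisfies $\sum_y\Psi(h,q,y)\le 2^{-F+\eta L^2/8}\Psi(h)$. Initially $\Psi\le r^{2/\eta}$, and always $\mathrm{amb}\le\Psi$. The first claim follows from (1) and the choice of $\eta$.

For the second claim, fix a minimizer $\lambda$ in the definition of $F$. By induction on $N$, every policy has $\sum_h\prod_\theta P_\theta(h)^{\lambda_\theta}\ge2^{-NF}$. Each term is a weighted geometric mean of the numbers $\sqrt{P_\theta(h)P_{\theta'}(h)}$ over conflicts. It is therefore at most $\sqrt{\mathrm{amb}(h)\sum_\theta P_\theta(h)}$. Cauchy–Schwarz and (1) give
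$$2^{-2NF}\le r\sum_h\mathrm{amb}(h)\le r^2\,\mathrm{err}. \qquad ∎$$

## 4 Doing better than the myopic rule

In this section we show that the factor 2 cannot be improved.

### 4.1 Motivating example

Suppose that states $A$ and $B$ conflict. One test raises an alarm half of the time in state $A$, and practically never in $B$. A second test does the reverse. An agent that commits to either test errs with probability about $2^{-N}$. An agent that splits its budget evenly errs with probability about $2^{-N/2}$, because both states explain a long silence equally well.

So commitment is worth a factor of 2. We will build instances in which the agent must make many interlocking commitments, each depending on answers received earlier. The obstacle is that the agent can ask queries in any order. Moreover, with almost twice the budget, it can afford both options in almost every case.

### 4.2 Definitions

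We first replace probabilities by additive penalties.

**Definition 4** *A penalty game has states, conflicts, queries, answers, and rational rates $g(q,y,\theta)\ge0$. In each of $N$ steps, the agent picks $q$ and then nature picks $y$. Let $X_\theta$ be the average of $g(q,y,\theta)$ over the steps. The score is the minimum of $\max\{X_\theta,X_{\theta'}\}$ over conflicts.*

**Lemma 1** *Suppose we are given a penalty game with rates at most $B\ge1$, and a rational $\xi\in(0,1)$. In time polynomial in their size, $B$ and $1/\xi$, we can construct a positive integer $M$ and a NOISY-DISAMBIGUATION instance with the same states and conflicts, such that for every $N$:*

1. *If the agent can force a score of at least $\sigma$, then $\mathrm{err}_N\le2^{-NM(\sigma-\xi)}$.*
2. *If nature can force a score of at most $\sigma$, then every policy has a history with $\mathrm{amb}(h)/r\ge2^{-NM(\sigma+\xi)}$.*

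**Proof**: Use one decision per conflict. For each $\theta$, add an answer $y_\theta$ with rate 0 for $\theta$ and rate $H=2B^2/\xi$ for all other states.

In the enlarged game, the agent can still force $\sigma-\xi/2$ by treating each new answer as some fixed old one. Indeed, if some $y_\theta$ occurs in at least a $B/H$ fraction of the steps, all other states have average penalty at least $B\ge\sigma$. Otherwise each $X_\theta$ is at most $B^2/H=\xi/2$ below its simulated value.

Let $Y'$ be the enlarged answer set, $\ell=\lceil\log(2|Y'|)\rceil$ and $M=\lceil3\ell/\xi\rceil$. For $y\ne y_\theta$, set
$$P(y\mid q,\theta)=2^{-\lceil Mg(q,y,\theta)\rceil-\ell}.$$
Give $y_\theta$ the remaining probability, which is at least $1/2$. Every history then satisfies
$$2^{-N(MX_\theta+\ell+1)}\le P_\theta(h)\le2^{-NMX_\theta}.$$
A policy has at most $2^{N\ell}$ histories, so (1) gives the first claim. The second follows from nature's strategy and $r\le2^\ell$. ∎

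We will reduce from the following PSPACE-complete problem [21].

**Definition 5 (QBF)** *We are given $\Phi=\exists x_1\forall z_1\cdots\exists x_k\forall z_k\,\varphi$, where $\varphi$ is a Boolean formula. We are asked whether $\Phi$ is true.*

We use two published results.

**Fact 1 (PCPs of proximity [3, 13])** *For every finite set $\Gamma$ and $\delta>0$ there are a rational $\kappa\in(0,1)$ and a polynomial-time algorithm as follows. Given a circuit with inputs in $\Gamma^n$, it outputs a list of constraints on the inputs and on auxiliary Boolean variables, each involving at most three variables. Every accepted input extends to an assignment satisfying all constraints. If an input differs from every accepted input in at least $\delta n$ places, every extension violates at least a $\kappa$ fraction of them.*

This follows from the usual Boolean statement by writing elements of $\Gamma$ in binary.

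**Fact 2 (Concentration for parallel repetition [19])** *Suppose that two noncommunicating provers can win a one-round game with probability at most $v$, and let $\gamma>0$. Their probability of winning at least $(v+\gamma)t$ out of $t$ independent parallel copies tends to 0 as $t\to\infty$. The bound depends only on $t$, $v$, $\gamma$ and the number of possible responses.*

### 4.3 Results

We first encode a QBF as a debate that stays sound when the order of play is ignored and almost all of it is misreported. The construction draws on probabilistically checkable debates [9], and on the growing subtrees and list decoding of interactive coding [6, 14].

A *record* is a sequence of *entries* $(a_i,R_i)$, for $i=1,\dots,n$, where $a_i\in\Sigma$, $R_i\subseteq\Sigma$ and $|R_i|\le D$.

**Lemma 2** *For every positive integer $D$ and $\delta\in(0,1)$ there are an alphabet $\Sigma$ and a polynomial-time algorithm as follows. Given $\Phi$ and a positive integer in unary, it outputs a multiple $n$ of that integer and a circuit on records of length $n$.*

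1. *Suppose $\Phi$ is true. A prover that, for $i=1,\dots,n$ in turn, names $a_i$ and is then given an arbitrary $R_i$ can ensure that the record is accepted.*
2. *Suppose $\Phi$ is false. Let a prover announce distinct pairs $(i,a)$ in any order, at most $D$ per position $i$. A refuter immediately replies to each with some $y_{i,a}\in\Sigma$. At the end, say that an entry $(a,R)$ matches at $i$ if $(i,a)$ was announced and $y_{i,a}\in R$. The refuter can ensure that every accepted record matches in at most $\delta n$ positions.*

**Proof**: Set
$$\beta=\delta/4,\qquad \Lambda=\lceil2D/\beta\rceil,\qquad \zeta=\beta/\Lambda^2,\qquad \rho=\lceil k/\beta\rceil.$$
We use a linear code over a constant alphabet $\Sigma$, of polynomial length $s$, in which distinct codewords agree in at most $\zeta s$ places. A Reed–Solomon code of rate at most $\zeta/2$, concatenated with the Hadamard code over a prime field of size at least $2/\zeta$, will do. By repeating symbols, we make $s$ a multiple of the given integer.

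Given sets of at most $D$ symbols for the $s$ places, call a codeword *supported* if it lies in these sets in at least $\beta s$ places. Fewer than $\Lambda$ codewords are supported. Otherwise, by inclusion–exclusion, the sets would have total size at least $\Lambda\beta s-\Lambda^2\zeta s/2>Ds$.

A *node* is an assignment to $x_1,z_1,\dots,x_i,z_i$ for some $0\le i\le k$. It is true or false according to the remaining quantified formula. A *tree* is a list of distinct nodes that contains the root and is closed under taking prefixes. Each of its nodes with $i<k$ is marked with a value for $x_{i+1}$. A *challenge* names an index in this list and a value for the next $z$. It requests the child determined by the mark and that value. We encode trees of at most $\rho\Lambda$ nodes, and challenges, with the above code.

The record has $\rho$ blocks of $s$ positions. The circuit accepts if the following hold.

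- The symbols $a_i$ in block $b$ encode a tree $\tau_b$, and $\tau_1$ contains only the root.
- For $b<\rho$, the tree $\tau_{b+1}$ is obtained from $\tau_b$ by appending the children requested by all challenges that the sets $R_i$ of block $b$ support. Invalid or redundant requests are ignored, and new marks are arbitrary.
- No tree contains a complete assignment that falsifies $\varphi$.

There are polynomially many challenges, so the circuit has polynomial size. It always accepts some record, for instance one with all $R_i$ empty.

If $\Phi$ is true, the prover marks each node so that both possible children are true. This proves the first claim.

If $\Phi$ is false, fix, for each false node of depth below $k$ and each mark, a value of $z$ that leads to a false child. In any tree, follow these choices from the root as far as possible. Call the length of this path the tree's *progress*. Let $c(\tau)$ be the challenge that requests the next node on the path, or any challenge if the progress is $k$.

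Within a block, a tree becomes a *candidate* as soon as the announcements support its codeword. On announcement $(i,a)$, the refuter first updates the candidates. If some candidate $\tau$ has symbol $a$ at $i$, it picks one such $\tau$ and replies with the symbol of $c(\tau)$ at $i$. Otherwise it replies arbitrarily.

Suppose an accepted record matches in at least $3\beta s$ positions of block $b$. Fewer than $\beta s$ of these announcements were made before $\tau_b$ became a candidate. In at most $\Lambda\zeta s\le\beta s$ of the positions, its codeword agrees with that of another candidate. In all the others, $R_i$ contains the symbol of $c(\tau_b)$. Hence this challenge is supported, and if $b<\rho$ then $\tau_{b+1}$ has greater progress than $\tau_b$.

Progress never decreases, and in an accepted record it stays below $k$. So there are at most $k$ such blocks, counting the last one. The fraction of matches is at most $k/\rho+3\beta\le\delta$. ∎

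We now turn debates into a penalty game. The proof uses long codes [2], their decoding through functions of few variables [1], and layering [12].

**Lemma 3** *Fix $\varepsilon>0$. Given $\Phi$, we can construct in polynomial time a penalty game and an integer $W$, with the rates and $W$ polynomially bounded, such that:*

1. *If $\Phi$ is true and $W$ divides $N$, the agent can force a score of at least $1-\varepsilon$.*
2. *If $\Phi$ is false, then for every $N$ nature can force a score below $1/2+\varepsilon$.*

**Proof**: We may assume that $1/\varepsilon$ is an integer greater than 1. Set
$$K=4/\varepsilon,\qquad C=2/\varepsilon,\qquad D=4C/\varepsilon,\qquad \delta=\varepsilon/(20C).$$
One more constant, $t$, will be fixed at the end.

*Checking a record.* Take a circuit from Lemma 2 and apply Fact 1, with $\Gamma$ the set of entries. Let $p=\kappa/4$. Two provers are questioned as follows.

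- With probability $p$, both receive the same uniformly random position and respond with an entry. We call this a *spot check*.
- Otherwise, the first receives a random constraint and responds with an assignment satisfying it. The second receives a random variable of that constraint and responds with a value.

Take $t$ independent copies, and write $T$ and $U$ for the two tuples of questions. Call them *compatible* if they can occur together. A response to $T$ then *restricts* to a response to $U$. The tuple $T$ is uniform over a list, with repetitions, of polynomial length.

*The penalty game.* There are $K$ epochs. Epoch $e$ has its own debate for $\Phi$, whose $n_e$ positions we call *jobs*. We choose $n_e$ divisible by the lengths of the question lists of all earlier epochs. For each $d<e$, every job of epoch $e$ *carries* one tuple $T$ for debate $d$, and each item of the list is carried equally often. A job $j$ of epoch $e$ has weight $w_j=1/(Kn_e)$. Let $W=K\prod_e n_e$.

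A *label* for a job consists of a symbol of $\Sigma$ and a response to each tuple that the job carries. The queries are the pairs (job, label), and the answers are the elements of $\Sigma$. An *outcome* is a pair (label, answer).

There is a state $(j,O)$ for each job $j$ and each set $O$ of its outcomes. Its rate is $1/w_j$ when the step concerns $j$ and has its outcome in $O$, and is 0 otherwise. We call $X_{(j,O)}$ the *mass* of $O$ at $j$. A set of labels stands for the set of all outcomes with those labels. There are three kinds of conflicts.

(C1) For each job $j$ and set $S$ of labels, $(j,S)$ conflicts with $(j,\overline S)$.

(C2) Let jobs $j,j'$ of one epoch carry tuples for the same debate that are both compatible with $U$. Let $S$ be a set of responses to $U$. Then ($j$, labels restricting into $S$) conflicts with ($j'$, labels restricting into $\overline S$).

(C3) Let $j$ carry a tuple in which some coordinate is a spot check of job $i$. Let $V\subseteq\Sigma\times\Sigma$ with $|V|\le C$. Say that an entry $(a,R)$ *meets* $V$ if $(a,y)\in V$ for some $y\in R$. Then ($i$, outcomes whose symbol and answer form a pair outside $V$) conflicts with ($j$, labels whose entry in that coordinate meets $V$).

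Since $K$ and $t$ are constants, there are polynomially many jobs, and each has a constant number of outcomes. So the construction takes polynomial time.

*Suppose $\Phi$ is true.* The agent takes the epochs, and the jobs within each, in order. It spends $w_jN$ steps on job $j$, all with one label. The symbol of this label comes from the prover's strategy in Lemma 2. That prover is then given, as $R_j$, the answers that occurred in at least a $1/D$ fraction of these steps.

Each epoch thus produces an accepted record, which the agent extends to a satisfying assignment. All later responses about that epoch are read from this assignment.

Every conflict of kind (C1) or (C2) has a member of mass 1. In (C3), the second member has mass 1 if the entry of job $i$ meets $V$. If it does not, each pair in $V$ has mass below $1/D$ at $i$. The first member then has mass at least $1-C/D\ge1-\varepsilon$.

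*Suppose $\Phi$ is false.* Nature runs one refuter for each epoch. When the current query brings the mass of symbol $a$ at job $i$ to $2/D$ or more for the first time, nature treats $(i,a)$ as announced. From that step on, it answers $y_{i,a}$ to all queries of $i$ with symbol $a$. It does this for the first $D$ such symbols of each job. All other answers are arbitrary.

Assume, for a contradiction, that some play has score at least $1/2+\varepsilon$. We fix this play and use it to construct provers that violate Fact 2.

*Step 1: light jobs.* Call a job *light* if its total mass is at most $1+\varepsilon$. The weighted average of the total masses is 1. By Markov's inequality, the light jobs have weight at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Each epoch has weight $\varepsilon/4$. Hence there are two epochs $d<e$ in each of which at least an $\varepsilon/4$ fraction of the jobs are light.

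For a light job $j$ and a set $S$ of labels, let $f_j(S)=1$ if $S$ has mass at least $1/2+\varepsilon$, and let $f_j(S)=0$ otherwise. By (C1) and lightness, exactly one of $f_j(S)$ and $f_j(\overline S)$ is 1. Consequently, if $f_j(S)=0$ then $S$ has mass at most $1/2$.

Call a label *relevant* if adding it to some set changes $f_j$. A relevant label has mass at least $\varepsilon$, so there are at most $C$ of them. The value $f_j(S)$ depends only on the relevant labels in $S$. Since $f_j(\emptyset)=0$, the irrelevant labels have total mass at most $1/2$.

*Step 2: short lists of responses.* Call a tuple $T$ for debate $d$ *good* if a light job of epoch $e$ carries it, and fix one such job $j(T)$. A random $T$ is good with probability at least $\varepsilon/4$. For $U$ compatible with a good $T$, define
$$f_U(S)=f_{j(T)}(\text{labels restricting into }S).$$
This does not depend on $T$. Indeed, if one choice gives $S$ the value 0, then by (C2) any other gives $\overline S$ the value 1, and hence gives $S$ the value 0.

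Let $I_U$ be the set of responses relevant to $f_U$. For every good $T$ compatible with $U$, each member of $I_U$ is the restriction of a relevant label of $j(T)$. In particular, $|I_U|\le C$. Also, every $S$ with $f_U(S)=1$ intersects $I_U$.

*Step 3: the lists agree with the debate.* Let $i$ be a light job of epoch $d$. Its total mass is at most 2, so at most $D$ of its symbols reach mass $2/D$. Since $\varepsilon\ge2/D$, the symbols of its relevant labels were all announced. Let $V$ consist of the pairs $(a,y_{i,a})$ for these symbols. The outcomes outside $V$ have mass at most
$$1/2+C\cdot 2/D=1/2+\varepsilon/2.$$
The first term covers irrelevant labels, and the second covers steps before the announcements.

So the first member of each corresponding conflict (C3) has mass below the score, and the second must have mass at least $1/2+\varepsilon$. An entry that meets $V$ matches at $i$. We conclude the following. If $U$ is compatible with a good tuple and has a spot check of a light job in some coordinate, then some member of $I_U$ matches in that coordinate.

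*Step 4: the contradiction.* Say that the provers *win* a single copy for debate $d$ if their responses agree and, in a spot check, the entry matches. The second prover's strategy for a single copy defines a record, and there are two cases.

- The record matches in at most a $2\delta$ fraction of the positions. Then the provers lose with probability at least $p(1-2\delta)$.
- Otherwise, by Lemma 2, it differs from every accepted record in at least a $\delta$ fraction of the positions. By Fact 1, they lose with probability at least $(1-p)\kappa/3\ge p$.

So they win with probability at most $v=1-p+2\delta p$.

Now consider $t$ copies. The first prover picks a random relevant label of $j(T)$ and gives its response to $T$. The second picks a random member of $I_U$. Where these are undefined, they respond arbitrarily.

For large $t$, Chebyshev's inequality shows that the following hold together with probability at least $\varepsilon/5$:

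- $T$ is good;
- there are at most $(p+\delta p)t$ spot checks;
- at least $p\varepsilon t/5$ of them concern light jobs.

In that event, by Step 3, a single member of $I_U$ matches in at least $p\varepsilon t/(5C)=4\delta pt$ spot checks. With probability at least $1/C^2$, the second prover picks this member and the first picks a label that restricts to it. They then agree in every copy, and win at least
$$(1-p-\delta p+4\delta p)t=(v+\delta p)t$$
copies.

This happens with probability at least $\varepsilon/(5C^2)$, however large $t$ is. For a sufficiently large $t$, depending only on $\varepsilon$, this contradicts Fact 2. ∎

We can now prove the main result.

**Theorem 3** *$\alpha$-EXPONENT is PSPACE-complete for every $\alpha$ with $1<\alpha<2$.*

**Proof**: Membership is Theorem 1. For hardness, apply Lemma 3, and then Lemma 1 with $\xi=\varepsilon$. Let $G_1=M(1-2\varepsilon)$ and $G_0=M(1/2+2\varepsilon)$. If $\Phi$ is true, then $E\ge G_1$. If it is false, then $E\le G_0$ by (1). For small $\varepsilon$, the difference $G_1/\alpha-G_0$ is at least a positive constant. ∎

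We next show that both the formula and the rule of Section 3 are best possible. By a *formula of bounded depth* we mean an expression
$$\min_{\omega_1}\max_{\omega_2}\cdots f(\mathcal I,\omega_1,\omega_2,\dots)$$
with a fixed number of operators. Here $\mathcal I$ is the instance, the $\omega_i$ are strings of polynomial length, and $f$ is computable in polynomial time. Up to rounding, this covers the usual single-letter expressions of information theory, including $F$: the $\omega_i$ may describe distributions over states, queries, answers and auxiliary variables with polynomially many values.

**Theorem 4** *Let $1<\alpha<2$.*

1. *If a formula of bounded depth has its value in $[E/\alpha,E]$ on every instance, then PSPACE equals the polynomial hierarchy.*
2. *Suppose that a deterministic controller chooses each query in time polynomial in $|\mathcal I|$ and $N$. If it always errs with probability at most $2^{-NE/\alpha+\mathrm{poly}(|\mathcal I|)N^a}$ for a constant $a<1$, then PSPACE = NP.*

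**Proof**: Use the instances of Theorem 3. The formula's value is at least $G_1/\alpha$ exactly when $\Phi$ is true. This comparison can be made in the polynomial hierarchy, which proves the first claim.

For the second, take a multiple $N$ of $W$ for which the lower-order term is less than $N(G_1/\alpha-G_0)$. A polynomially large $N$ suffices. If $\Phi$ is true, then by (1) every history of the controller has $\mathrm{amb}(h)/r<2^{-NG_0}$. If $\Phi$ is false, Lemma 1 gives a history that violates this inequality. Such a history can be guessed and checked in polynomial time, so falsity of QBFs is in NP. ∎

## 5 Identifying the state completely

We now turn to identification, where every pair of states conflicts. We show that hardness survives with a smaller constant.

The new difficulty is that the agent must eventually discredit all states but one, which seems to remove the benefit of commitment. We restore that benefit by letting nature interrupt the deliberation and keep just one pair of states plausible.

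**Theorem 5** *For identification instances, $1.01$-EXPONENT is PSPACE-complete. Both parts of Theorem 4 hold for these instances with $\alpha=1.01$.*

**Proof**: Let $\mathcal G$ be the game of Lemma 3 with $\varepsilon=10^{-3}$. We construct a penalty game in which all pairs conflict. We measure time so that its $N$ steps last 6 units, where $N$ is a multiple of $90W$. The *total penalty* of a state is then $6X_\theta$.

The queries are those of $\mathcal G$, together with FILL, CLEAN and IDLE. The answers of $\mathcal G$ are called *ordinary*. The following quantities count only steps with ordinary answers.

- $u_{\rm fill}$ and $u_{\rm clean}$ are the times spent on FILL and CLEAN.
- $u$ is the time spent on all queries other than IDLE.
- $x_\theta$ is the time integral of the rate of $\theta$ in $\mathcal G$, over the steps that use queries of $\mathcal G$.

Each new state has a *balance* $b$, which is an affine function of these quantities. The new states are as follows.

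- For each conflict $\{\theta,\theta'\}$ of $\mathcal G$, there is a separate *couple* of states, with balances $x_\theta-u_{\rm fill}+u_{\rm clean}/4$ and $x_{\theta'}-u_{\rm fill}+u_{\rm clean}/4$.
- There is a *clock couple*, with balances $u_{\rm fill}-1$ and $2-u$.
- There are two further states, each with balance $u-6$.

Let $b_0$ denote a state's initial balance. Under an ordinary answer, its rate is $1+b_0/6$ plus the rate of change of its balance. All these rates are nonnegative.

Let $J$ be the number of couples. Each couple has an *audit* answer, which is available for every query. This answer gives the couple's own states their rates $1+b_0/6$, and gives all other states rate $6J/\varepsilon$.

A state's total penalty is therefore at least 6 plus its final balance. Equality holds if nature audits no couple other than the state's own. Neither audits nor IDLE change any balance.

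*Suppose $\Phi$ is true.* Counting only steps with ordinary answers, the agent plays its strategy for $\mathcal G$ for one unit of time. It then plays FILL for one unit and CLEAN for four. Throughout this schedule, every couple has a member with balance at least $-\varepsilon$.

If the audits of one couple reach total duration $\varepsilon/J$, the agent switches to IDLE for good. All states outside that couple then have total penalty at least 6, and one state inside it ends with at least $6-\varepsilon$.

If this never happens, audits take less than $\varepsilon$ time, so the schedule reaches $u\ge6-\varepsilon$. Every balance except $2-u$ then ends at or above $-\varepsilon$. In both cases, the score is at least $(6-\varepsilon)/6$.

*Suppose $\Phi$ is false.* Nature gives ordinary answers until $u=31/15$. On queries of $\mathcal G$, it follows its strategy from Lemma 3 for a play of duration $17/15$, and it answers arbitrarily if that duration is exceeded. If $u$ never reaches $31/15$, the two further states end with balances below $-3$. Otherwise, consider the moment when it does.

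If $u_{\rm fill}\le14/15$, both clock balances are at most $-1/15$. If not, less than $17/15$ time has been spent on CLEAN and the queries of $\mathcal G$. The rates in $\mathcal G$ are nonnegative, so nature's guarantee also bounds the penalties of this unfinished play. Some conflict of $\mathcal G$ thus has $x_\theta,x_{\theta'}<\frac{17}{15}(\frac12+\varepsilon)$. Both balances of its couple are below
$$\tfrac{17}{15}\left(\tfrac12+\varepsilon+\tfrac14\right)-\tfrac{14}{15}<-\tfrac1{15}.$$
In either case, some couple has both balances at most $-1/15$, and nature audits it for the rest of the game. So nature can force a score of at most $(6-1/15)/6$.

Finally, $(6-\varepsilon)/(6-1/15)>1.011$. We apply Lemma 1 with a small constant $\xi$. Since all pairs conflict, we may take the decisions to be those of identification, and (1) is unaffected. The proofs of Theorems 3 and 4 now apply, with $90W$ in place of $W$. ∎

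## 6 Conclusion and future research

We studied how an agent should spend a large budget of noisy deliberation steps. A myopic rule attains half of the optimal error exponent, and approximating the exponent more closely is PSPACE-complete. For identification, limited and costly deliberation differ sharply. Under a small price, first-order optimal metareasoning reduces to linear programming. Under a large budget, even approximating the first-order performance is PSPACE-complete.

Several questions remain:

1. Where between 1.01 and 2 does the threshold for identification lie?
2. Our hard instances have growing numbers of states and answers, and very small probabilities. Does hardness persist for yes/no queries with bounded noise?
3. What is the threshold when each query evaluates one of several independent actions?
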